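\documentclass[11pt]{article}
\usepackage{natbib,amssymb,amsmath,amsthm,fullpage}

\newcommand{\E}{\mathrm{E}}
\newcommand{\bs}[1]{{\boldsymbol #1}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\SER}{\mathrm{SER}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\FWER}{\mathrm{FWER}}
\DeclareMathOperator{\sech}{sech}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{alemma}{Lemma}
\renewcommand{\thealemma}{A.\arabic{alemma}}

\begin{document}

\title{Sign Error Control for Arbitrary Multiple Testing Procedures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multiple testing procedures are designed to avoid rejecting exact null
hypotheses, but their rejections are usually read as statements about signs,
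often in problems where no parameter is exactly zero. In this paper, we bound
the sign errors of a procedure using nothing but its type I error guarantee. For
independent normal estimates, every procedure that controls the false discovery
rate at level $q$ for independent $p$-values has a sign error rate of at most
$q/2$. For general independent experiments we find the exact constant that
replaces $1/2$, and with it a necessary and sufficient condition for type I
error control to imply sign error control. For jointly normal estimates with an
arbitrary unknown correlation matrix, every permutation-equivariant procedure
that controls the false discovery rate or the family-wise error rate at level
$q$ under arbitrary dependence controls the corresponding rate of sign errors at
level $7q$, however many parameters there are. Without joint normality, or
without equivariance, the sign error rate can be arbitrarily close to one. We
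also show how closed tests can infer signs at their nominal level when the
correlation matrix is known.
\end{abstract}

\section{Introduction}

We study sign inference in the normal means model
\begin{equation}
\bs Y\sim N(\bs\theta,\Sigma),\label{model}
\end{equation}
where $\bs\theta=(\theta_1,\ldots,\theta_m)$ is unknown and $\Sigma$ is a
correlation matrix. A typical analysis passes the two-sided $p$-values
$P_i=2\Phi(-|Y_i|)$ to a multiple testing procedure, and reports the sign of
$Y_i$ for each rejected hypothesis $H_i:\theta_i=0$. The procedure comes with a
bound on its false discovery rate (FDR) or family-wise error rate (FWER). If no
$\theta_i$ is exactly zero, as \citet{tukey} argued is the normal state of
affairs, then both rates vanish and the bound appears to say nothing. What
matters is the sign error rate (SER), the expected proportion of reported signs
that are wrong. The difficulty is that a powerful procedure relaxes its
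threshold when it sees evidence that there are few true nulls, whereas every one
of the $m$ parameters can produce a sign error.

For $\Sigma=I$, \citet{by05} showed that the procedure of \citet{bh} controls
sign errors. \citet{yh} noted that an effect near zero receives the wrong sign
only about half of the time, and showed that the level of this procedure can be
doubled. Their loose control (LC) procedure also appears in \citet{gr}.
\citet{lt} proved directional FDR control for two adaptive procedures, at the
undoubled level. For the FWER, \citet{shaffer} gave a sufficient condition for
directional control and a counterexample with Cauchy statistics, and
\citet{finner} extended her result to a large class of closed tests. The most
general argument we know of is that of \citet{hs}, who condition on the observed
signs. Under their sufficient condition, this argument transfers guarantees for
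independent $p$-values to sign errors at the undoubled level. For correlated
estimates it breaks down. The results that we know of there concern particular
procedures or particular kinds of dependence \citep{finner,by05,gr,bc,fl}, and
\citet{wbt} found closed tests whose directional error rates exceed the nominal
level.

We ask what a type I error guarantee implies about signs when nothing else is
known about the procedure. In the next section, we answer this question exactly
for independent experiments. The factor of two of \citet{yh} turns out to hold
for every FDR procedure, and it is one value of an explicit constant that can be
computed from a single experiment. In Section 3 we give our main result, a bound
for correlated estimates that does not depend on $m$, $\bs\theta$ or $\Sigma$.
It rests on a new inequality for the wrong signs of a normal vector. In Section
4 we take up the different task of attaining the nominal level when $\Sigma$ is
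known. In each case the proof constructs random sets of indices that behave like
true nulls, even though there may be no true nulls at all. Section 5 contains a
discussion, and proofs are in the Appendix.

\section{Sign Error Control Under Independence}

\subsection{Procedures and Error Rates}

A \textit{procedure} maps a vector $\bs p\in[0,1]^m$ to a rejection set
$\cR(\bs p)\subset\{1,\ldots,m\}$. It may use fixed covariates and independent
randomization. For a set of indices $S$, let
\[
\ell_{\FDR}(\bs p,S)=\E\left[\frac{|\cR(\bs p)\cap S|}{|\cR(\bs p)|\vee1}\right],
\qquad
\ell_{\FWER}(\bs p,S)=\Pr(\cR(\bs p)\cap S\ne\emptyset),
\]
where the averaging is over the randomization only. A $p$-value is
\textit{superuniform} if $\Pr(P_i\le u)\le u$ for all $u\in[0,1]$. We say that
the error rate $\ell$ is controlled at level $q$ \textit{under arbitrary
dependence} if
\begin{equation}
\E[\ell(\bs P,S)]\le q\label{valid}
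\end{equation}
for every fixed $S$ and every distribution of $\bs P$ under which $P_i$ is
superuniform for $i\in S$. It is controlled \textit{under independence} if
(\ref{valid}) holds for all such distributions with independent coordinates. As
usual, the distributions of the non-null $p$-values are unrestricted.

Let $\cW=\{i:\theta_iY_i<0\}$ be the set of estimates that have the wrong sign,
whether or not they are reported. Then
\[
\SER=\E[\ell_{\FDR}(\bs P,\cW)],
\]
and the probability of reporting at least one wrong sign is
$\E[\ell_{\FWER}(\bs P,\cW)]$. Our problem is therefore to replace the fixed set
$S$ in (\ref{valid}) by the random set $\cW$.

\subsection{Independent Normal Estimates}

Suppose that $\Sigma=I$. The density of $|Y_i|$ is
$2\phi(y)e^{-\theta_i^2/2}\cosh(\theta_iy)$. If we label experiment $i$ as
``null'' with probability $\sech(\theta_iY_i)$, then a labeled experiment has an
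exactly uniform $p$-value. This labeling is due to \citet{xim}, who used it to
interpret local false discovery rates. It has the following frequentist
consequence.

\begin{proposition}\label{prop:half}
Suppose a procedure has $\FDR\le q$ whenever the $p$-values are independent and
the null $p$-values are uniform. Under (\ref{model}) with $\Sigma=I$,
\[
\FDR+2\,\SER\le q\qquad\text{for every }\bs\theta .
\]
If $\sup_{\bs\theta}\FDR=q$, then $\sup_{\bs\theta}\SER=q/2$.
\end{proposition}

To control the SER at level $\alpha_S$, one may therefore run any such procedure
at level $2\alpha_S$. No monotonicity or stepwise structure is needed. The
Benjamini--Hochberg procedure gives LC, and the result applies equally to the
procedures of \citet{bky}, \citet{gbs} and \citet{adapt}. The procedure of
\citet{sts} gives the following adaptive version of LC, for any fixed
$\lambda\in(0,1)$:
\begin{enumerate}
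\item Compute $\hat\pi=(1+\#\{i:P_i>\lambda\})/(m(1-\lambda))$.
\item Take the largest $\alpha\le\lambda$ with
$\hat\pi\alpha\le2\alpha_S\#\{i:P_i\le\alpha\}/m$, and report the sign of $Y_i$
whenever $P_i\le\alpha$.
\end{enumerate}
Its SER is at most $\alpha_S$ for all $m$ and $\bs\theta$. If the $\theta_i$'s
are sampled from a distribution $G$, then $\hat\pi$ tends to
$\int e^{-\theta^2/2}\,dG(\theta)$ as $m\to\infty$ and then $\lambda\to1$. For
$G=N(0,\tau^2)$, this multiplies the level used by LC by $\sqrt{1+\tau^2}$.

\subsection{General Independent Experiments}

We now drop normality. An \textit{experiment} is the joint distribution of a
continuously distributed $p$-value $P$ and an indicator $W$ that the
accompanying sign estimate is wrong. Given $m$ experiments we put
$\cW=\{i:W_i=1\}$. Define the \textit{sign constant} of an experiment to be the
smallest $\kappa\ge0$ such that
\begin{align}
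\Pr(W=1\mid P)&\le\kappa\quad\text{almost surely},\label{k1}\\
\frac{\Pr(W=1,\,P\le u)}{u}&\le\kappa\,\frac{\Pr(P>v)}{1-v}
\quad\text{for all }0<u\le v<1,\label{k2}
\end{align}
or $\infty$ if there is none. The fraction on the right of (\ref{k2}) is the
proportion of nulls that an adaptive procedure would infer from the large
$p$-values. Condition (\ref{k2}) compares this with the rate at which small
$p$-values carry wrong signs. These two conditions determine the worst case over
all procedures.

\begin{theorem}\label{thm:indep}
Consider independent experiments $(P_1,W_1),\ldots,(P_m,W_m)$.
\begin{enumerate}
\item[(a)] If all sign constants are at most $\kappa<\infty$, then every
procedure that controls the FDR at level $q$ under independence has
$\SER\le\kappa q$.
\item[(b)] If all sign constants are at most $1$, then
$\E[\ell(\bs P,\cW)]\le q$ for every function $\ell(\bs p,S)\ge0$ that is
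nondecreasing in $S$ and is controlled at level $q$ under independence.
\item[(c)] Suppose an experiment has a sign constant greater than
$\kappa'\ge0$. For every sufficiently small $q>0$, there are an $m$ and a
procedure that controls the FWER, and so the FDR, at level $q$ under
independence, but has $\SER>\kappa'q$ on $m$ independent copies of the
experiment.
\end{enumerate}
\end{theorem}

Part (b) covers the FWER, the $k$-FWER, tail probabilities of the false
discovery proportion, and simultaneous bounds on that proportion. A true null
for which any reported sign counts as an error has $P$ uniform and $W\equiv1$,
and its sign constant is $1$. So type I errors may be counted together with sign
errors. Parts (b) and (c) then give a necessary and sufficient condition in
place of the sufficient conditions of \citet{shaffer}, \citet{finner} and
\citet{hs}.

\begin{corollary}\label{cor:iff}
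Consider a class of experiments. Every procedure that controls the FWER under
independence controls the probability of a sign error at the same level, for all
independent experiments from the class, if and only if each member of the class
satisfies (\ref{k2}) with $\kappa=1$.
\end{corollary}

For a Cauchy observation centered at $\theta$, letting $u\to0$ and $v\to1$ in
(\ref{k2}) gives $\kappa\ge(1+\theta^2)/2$. Thus no fixed multiple of $q$ bounds
the SER in the model of Shaffer's counterexample. In contrast, the constant is
at most $1/2$ for equal-tailed tests in continuous families with monotone
likelihood ratio, such as the noncentral $t$ family. The next result also covers
the asymmetric acceptance regions in Section 4 of \citet{yh}, with a fixed
asymmetry parameter $s$.

\begin{proposition}\label{prop:mlr}
Let $U$ have a density on $(0,1)$ that is nondecreasing if $\theta>0$ and
nonincreasing if $\theta<0$. For $s\in(0,1)$, let $P=\min\{U/s,(1-U)/(1-s)\}$,
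and estimate the sign of $\theta$ by that of $U-s$. Then the sign constant is at
most $\max(s,1-s)$.
\end{proposition}

\section{Sign Error Control Under Arbitrary Correlation}

\subsection{A Bound That Does Not Depend on the Dimension}

We return to (\ref{model}), with $\Sigma$ unknown and possibly singular. Call a
procedure \textit{equivariant} if permuting the $p$-values permutes the
rejection set in the same way, in distribution. This holds for any procedure
that treats the hypotheses alike.

\begin{theorem}\label{thm:main}
Let $\bs Y\sim N(\bs\theta,\Sigma)$, for any $m$, any $\bs\theta$ and any
correlation matrix $\Sigma$.
\begin{enumerate}
\item[(a)] Every equivariant procedure that controls the FDR at level $q$ under
arbitrary dependence has $\SER\le7q$.
\item[(b)] Every equivariant procedure that controls the FWER at level $q$ under
arbitrary dependence reports a wrong sign with probability at most $7q$.
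\end{enumerate}
If rejections of true nulls are also counted as errors, both statements hold
with $8q$.
\end{theorem}

For a procedure that always corrects for all $m$ hypotheses, such as the
Bonferroni procedure or that of \citet{by01}, direct arguments give smaller
constants. The content of the theorem is that it covers procedures whose
correction shrinks with the apparent number of nulls, in whatever way and by
however large a factor. Among these are the equivariant closed tests that are
valid under arbitrary dependence, and the analogous FDR procedures of
\citet{xu}.

The idea of the proof is as follows. Under correlation, knowing which other
estimates are wrong can move the distribution of $Y_i$ a long way, so we cannot
condition on $\cW$. An equivariant procedure, however, cannot exploit the
identity of the nulls. It is enough to find random sets of \textit{fixed size}
whose $p$-values are superuniform on average. What remains is that the size of
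$\cW$ can fluctuate over many orders of magnitude, and we cannot afford to pay
$q$ for each of them. Write
\[
D=|\cW|,\qquad D(u)=\#\{i\in\cW:P_i\le u\}.
\]
The following inequality says that wrong signs with small $p$-values cannot
concentrate on an event where wrong signs are few, unless that event is itself
rare.

\begin{lemma}\label{lem:key}
Under (\ref{model}), for all $t\ge0$ and $0<u\le1$,
\[
\E[e^{-tD}]\;\E[D(u)e^{-tD}]\le u\,\E[De^{-tD}].
\]
\end{lemma}

With $M(t)=\E[e^{-tD}]$, this reads $\E[D(u)e^{-tD}]\le-u\,(\log M)'(t)$. Each
value of $t$ handles the sizes of order $1/t$. Because the bound is a
derivative, the costs of all sizes above the median of $D$ add up to a constant.
Sizes below the median are handled by the Gaussian isoperimetric inequality.

\subsection{Necessity of the Assumptions}

Theorem \ref{thm:main} allows every correlation matrix and concerns procedures
that are valid under every joint distribution. One might therefore expect normal
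marginals to be enough. They are not, and equivariance cannot be removed either.

\begin{proposition}\label{prop:counter}
Let $q,\epsilon\in(0,1)$. In each of the following cases there are an $m$, a
distribution of $\bs Y$, and a procedure that controls the FDR at level $q$
under arbitrary dependence, for which $\SER\ge1-\epsilon$:
\begin{enumerate}
\item[(a)] the procedure is equivariant and $Y_i\sim N(\theta_i,1)$ for each
$i$, but $\bs Y$ is not jointly normal;
\item[(b)] $\bs Y$ follows (\ref{model}), but the procedure is not equivariant.
\end{enumerate}
\end{proposition}

Table \ref{tab} collects the results for normal estimates. The lower bound $q/2$
in the second row comes from a single level-$q$ test with $\theta_1\to0$.

\begin{table}[h]\centering
\begin{tabular}{|l|l|c|}\hline
Estimates & Procedures with FDR level $q$ & Supremum of the SER\\\hline
independent normal & all, valid under independence & $q/2$\\
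jointly normal & equivariant, valid under any dependence & in $[q/2,\,7q]$\\
jointly normal & all, valid under any dependence & $1$\\
marginally normal & equivariant, valid under any dependence & $1$\\\hline
\end{tabular}
\caption{The worst sign error rate over all $m$, distributions and procedures of
each kind.}\label{tab}
\end{table}

\section{Control at the Nominal Level for a Known Correlation Matrix}

So far we have left the procedure as it is. In this section we suppose that
$\Sigma$ is known and nonsingular, and show that a closed test retains its
nominal level if certain signs are withheld. For a set $S$, let
\[
\hat{\bs\theta}^S=\bs Y-\Sigma_{\cdot S}\Sigma_{SS}^{-1}\bs Y_S
\]
be the maximum likelihood estimate under the hypothesis $\bs\theta_S=\bs 0$,
with $\hat{\bs\theta}^\emptyset=\bs Y$. We write $A\preceq B$ if $B-A$ is
positive semidefinite.

\begin{theorem}\label{thm:latent}
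For every $\bs\theta$, one can construct $\bs Y\sim N(\bs\theta,\Sigma)$ jointly
with a random set $L\supset\{i:\theta_i=0\}$ and a random matrix
$0\preceq\Gamma\preceq\Sigma_{LL}$ such that
\begin{enumerate}
\item[(a)] given $(L,\Gamma)$, the vector $\bs Y_L$ has distribution
$N(\bs0,\Gamma)$;
\item[(b)] almost surely, $\theta_j\hat\theta^L_j>0$ for every $j\notin L$.
\end{enumerate}
\end{theorem}

In words, there is always a random submodel in which all estimated signs are
right, and whose omitted coordinates are noise with no more than the nominal
covariance. We obtain it from a Brownian motion whose coordinates freeze on
reaching zero. The device is borrowed from the edge walk of \citet{lm}, and is
related to the stochastic localization of \citet{eldan}.

Say that a nonempty set $S$ is \textit{accepted} if $\bs Y_S\in K_S$, where the
region $K_S$ satisfies
\begin{equation}
\Pr(\bs Z\in K_S)\ge1-\alpha\quad\text{whenever }\bs Z\sim N(\bs0,\Gamma)
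\text{ and }\Gamma\preceq\Sigma_{SS}.\label{stable}
\end{equation}
The empty set is always accepted. Condition (\ref{stable}) holds for every
level-$\alpha$ combination of $p$-values that is valid under arbitrary
dependence, because $\Gamma_{ii}\le1$. By Anderson's inequality it also holds
for every level-$\alpha$ test with a convex acceptance region that is symmetric
about the origin. This includes the exactly calibrated chi-square and
maximum-modulus tests. The procedure is:
\begin{enumerate}
\item Compute $\hat{\bs\theta}^S$ for each accepted set $S$.
\item Report the sign of $Y_j$ if $Y_j\hat\theta^S_j>0$ for every accepted $S$.
\end{enumerate}
Since $\hat\theta_j^S=0$ for $j\in S$, this is ordinary closed testing, except
that a sign is withheld if some accepted submodel reverses it. Let
$\cU_S=\{j:Y_j\hat\theta_j^S\le0\}$.

\begin{corollary}\label{cor:closed}
Under (\ref{stable}), with probability at least $1-\alpha$,
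\[
\#\{j\in J:\theta_jY_j\le0\}\le\max_{S\text{ accepted}}|J\cap\cU_S|
\quad\text{for all }J\subset\{1,\ldots,m\}.
\]
In particular, the procedure makes a sign error or a type I error with
probability at most $\alpha$.
\end{corollary}

When $\Sigma=I$ we have $\cU_S=S$ almost surely, and we recover the closed
testing bounds that \citet{hs} showed to be valid for signs. For chi-square
local tests, the corollary can also be derived from the conditional tests of
\citet{almohamad} and \citet{coxshi}. For some strongly correlated designs, no
sign is ever withheld.

\begin{proposition}\label{prop:dd}
Suppose $\Omega=\Sigma^{-1}$ satisfies $\Omega_{jj}\ge\sum_{k\ne j}|\Omega_{jk}|$
for all $j$. Suppose $S$ is accepted when $\max_{i\in S}|Y_i|\le c_S$, where
$c_S\ge0$ is nondecreasing in $S$. Then the procedure reports a sign for every
hypothesis that the closed test rejects.
\end{proposition}

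The condition holds, for example, for every stationary first-order
autoregression.

\section{Discussion}

A type I error guarantee says a good deal about signs even when no null
hypothesis is true. The reason is that it holds for all distributions of the
non-null $p$-values. The data can then be reinterpreted as coming from a problem
that does have true nulls, and the procedure must be valid for that problem too.

We have worked with the SER, and not with the marginal sign error rate (MSER) of
\citet{yh}, which is the probability of an error given that a sign is reported.
No comparable bound is possible for the MSER at fixed $m$. If
$\theta_i\sim N(0,\tau^2)$ and $\tau\to0$, then the MSER tends to $1/2$ for
every procedure based on two-sided $p$-values that rejects with positive
probability. For this reason the finite-sample MSER bound in Proposition 2.3 of
that paper cannot hold for every $G$. The SER bound for LC is unaffected.

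Several questions remain open. We do not believe that the constant $7$ is sharp,
and at conventional levels it is too large to serve as a practical correction.
Theorem \ref{thm:main} does not cover tail probabilities of the sign error
proportion, or procedures such as LC whose FDR guarantee requires restricted
dependence. Finally, the procedure of Section 4 may have to examine
exponentially many submodels.

\section*{Appendix}

We use four classical results.
\begin{itemize}
\item \citet{prekopa}: integrating a log-concave function over some of its
variables gives a log-concave function of the others.
\item \citet{harris}: two nonincreasing functions of independent Bernoulli
variables have a nonnegative covariance.
\item \citet{borell}: if $\xi$ is a standard normal vector, $f$ is 1-Lipschitz
and $\Pr(f(\xi)>0)\ge1/2$, then $\Pr(f(\xi)\le-y)\le\Phi(-y)$ for $y\ge0$.
\item \citet{anderson}: if $\Gamma\preceq\Gamma'$, then a convex set symmetric
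about the origin has at least as much probability under $N(\bs0,\Gamma)$ as
under $N(\bs0,\Gamma')$.
\end{itemize}

\begin{proof}[Proof of Proposition \ref{prop:half}]
Given $\bs Y$, put each $i$ in a set $L$ independently with probability
$\sech(\theta_iY_i)$, which is a function of $P_i$. On the event $i\in L$, the
sub-density of $|Y_i|$ is $2\phi(y)e^{-\theta_i^2/2}$. Hence, given $L$, the
$p$-values are independent and those in $L$ are uniform. Since $\ell_{\FDR}$ is
additive in its second argument,
\[
\sum_i\E[\ell_{\FDR}(\bs P,\{i\})\sech(\theta_iY_i)]
=\E[\ell_{\FDR}(\bs P,L)]\le q .
\]
The terms with $\theta_i=0$ sum to the FDR. For $\theta_i\ne0$,
\[
\Pr(i\in\cW\mid\bs P)=\frac{e^{-|\theta_iY_i|}}{2\cosh(\theta_iY_i)}
\le\tfrac12\sech(\theta_iY_i),
\]
so the other terms sum to at least $2\,\SER$.

For the last claim, replace the zero entries of $\bs\theta$ by $\delta>0$ and
let $\delta\to0$. The distribution of $\bs Y$ converges in total variation. In
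the limit, each of these coordinates is negative with probability $1/2$ given
$\bs P$. So the SER converges to $\SER(\bs\theta)+\FDR(\bs\theta)/2$.
\end{proof}

Before proving Theorem \ref{thm:indep}, we construct the null label for a
general experiment. Let $\mu$ be the distribution of $P$, and let
$\omega(A)=\Pr(W=1,P\in A)$.

\begin{alemma}\label{lem:label}
If (\ref{k1}) and (\ref{k2}) hold with $0<\kappa<\infty$, then there is a
measure $\nu$ with $\omega/\kappa\le\nu\le\mu$ and $\nu[0,u]\le u\,\nu[0,1]$ for
all $u\in[0,1]$.
\end{alemma}

\begin{proof}
Let $\omega'=\omega/\kappa$, so that $\omega'\le\mu$ by (\ref{k1}). For
$c\in[0,1]$, let $\nu_c$ equal $\omega'$ on $[0,c]$ and $\mu$ on $(c,1]$. Its
total mass $T(c)$ is continuous in $c$, because $\mu$ has no atoms. It suffices
to find $c$ such that
\[
\text{(i) }\ \omega'[0,u]\le uT(c)\ \text{ for }u\le c,\qquad
\text{(ii) }\ \mu(v,1]\ge(1-v)T(c)\ \text{ for }c\le v\le1.
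\]
The set of $c$ satisfying (ii) is closed and contains $1$. Let $c$ be its
smallest element. If $c=0$ then (i) is trivial. Otherwise take $0<u\le c'<c$.
Since (ii) fails at $c'$, there is a $v\in[c',1)$ with $\mu(v,1]<(1-v)T(c')$. By
(\ref{k2}),
\[
\omega'[0,u]\le u\,\frac{\mu(v,1]}{1-v}<uT(c').
\]
Letting $c'\uparrow c$ gives (i) for $u<c$, and continuity gives it for $u=c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:indep} and Corollary \ref{cor:iff}]
(a) We may assume $\kappa>0$. Take $\nu_i$ from Lemma \ref{lem:label}. Given
$\bs P$, put each $i$ in $L$ independently with probability
$(d\nu_i/d\mu_i)(P_i)$. Given $L$, the $p$-values are independent. For $i\in L$
the distribution of $P_i$ is $\nu_i/\nu_i[0,1]$, which is superuniform. Hence
$\E[\ell(\bs P,L)]\le q$ for any $\ell$ that is controlled under independence.
By independence of the experiments and $\omega_i\le\kappa\nu_i$, we have
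$\Pr(i\in\cW\mid\bs P)\le\kappa\Pr(i\in L\mid\bs P)$. Additivity of
$\ell_{\FDR}$ now gives $\SER\le\kappa\,\E[\ell_{\FDR}(\bs P,L)]\le\kappa q$.

(b) Use the same construction with $\kappa=1$. Given $\bs P$, generate the
indicators of $i\in\cW$ and $i\in L$ from one uniform variable, independently
over $i$. Then $\cW\subset L$, and so
$\E[\ell(\bs P,\cW)]\le\E[\ell(\bs P,L)]\le q$.

(c) One of (\ref{k1}) and (\ref{k2}) fails at $\kappa'$. Suppose it is
(\ref{k1}), so that $C=\{p:\Pr(W=1\mid P=p)>\kappa'\}$ has $\mu(C)>0$. With
probability $q$, reject one hypothesis chosen uniformly from those with
$p_i\in C$, if there are any. Otherwise reject nothing. The FWER is at most $q$,
and as $m\to\infty$ the SER tends to $q\Pr(W=1\mid P\in C)>\kappa'q$.

Now suppose (\ref{k2}) fails at $u\le v$, so that in particular $\omega[0,u]>0$.
Let $A=\#\{i:p_i\le u\}$ and $B=\#\{i:p_i>v\}$. With probability
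\[
\min\left\{1,\ \frac{q(1-v)A}{u(1+B)}\right\},
\]
reject one hypothesis chosen uniformly from those with $p_i\le u$. To check the
FWER, suppose the $p$-values are independent and $n\ge1$ of them are null. For a
null $i$, let $B_i$ count the other null $p$-values above $v$. It is independent
of $P_i$ and stochastically at least binomial$(n-1,1-v)$, so
$\E[1/(1+B_i)]\le1/(n(1-v))$. The probability of rejecting $i$ is at most
\[
\frac{q(1-v)}{u}\Pr(P_i\le u)\,\E\left[\frac1{1+B_i}\right]\le\frac qn ,
\]
and the FWER is at most $q$. On $m$ copies of the experiment, the law of large
numbers and bounded convergence give
\[
\SER\to\min\left\{\frac{\omega[0,u]}{\mu[0,u]},\
q\,\frac{(1-v)\,\omega[0,u]}{u\,\mu(v,1]}\right\},
\]
where the second term is infinite if $\mu(v,1]=0$. The second term exceeds
$\kappa'q$, and so does the first when $q$ is small.

The corollary follows from (b) and from (c) with $\kappa'=1$. Indeed (\ref{k1})
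always holds with $\kappa=1$, and the probability of a sign error is at least
the SER.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mlr}]
Let $\theta>0$, and let $r$ be the density of $U$. The density of $P$ is
\[
s\,r(sp)+(1-s)\,r(1-(1-s)p)\ge r(sp),
\]
and the part due to wrong signs is $s\,r(sp)$. This gives (\ref{k1}) with
$\kappa=s$. For $u\le v$,
\[
\frac{\Pr(W=1,P\le u)}u\le s\,r(su)\le s\,r(sv)\le s\,\frac{\Pr(P>v)}{1-v},
\]
which is (\ref{k2}). For $\theta<0$, replace $(U,s)$ by $(1-U,1-s)$.
\end{proof}

We turn to Section 3. Let $\mathcal I=\{i:\theta_i\ne0\}$, and for
$i\in\mathcal I$ put $X_i=-\mathrm{sign}(\theta_i)Y_i$. We can write
\[
X_i=\langle b_i,\xi\rangle-|\theta_i|,
\]
where $\xi$ is a standard normal vector and each $b_i$ is a unit vector. Then
$\cW=\{i\in\mathcal I:X_i>0\}$. For $0<u\le1$ define $y\ge0$ by $u=2\Phi(-y)$,
so that $D(u)=\#\{i\in\mathcal I:X_i\ge y\}$ almost surely.

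\begin{alemma}\label{lem:convex}
Let $K$ be the event that $\xi$ lies in a given closed convex set. For
$i\in\mathcal I$,
\[
\Pr(K)\Pr(X_i\ge y,\,K)\le u\Pr(X_i>0,\,K).
\]
\end{alemma}

\begin{proof}
The sub-density of $X_i$ on $K$ is $\phi(x)h(x)$, where
\[
h(x)=e^{-|\theta_i|x-\theta_i^2/2}\Pr(K\mid X_i=x).
\]
By Pr\'ekopa's theorem, $h$ is log-concave. Let
$H(y)=\int_y^\infty\phi(x)h(x)\,dx/\Phi(-y)$, so that $H(0)=2\Pr(X_i>0,K)$. If
$H(y)\le H(0)$, then
\[
\Pr(X_i\ge y,K)\le\Phi(-y)H(0)=u\Pr(X_i>0,K),
\]
and the claim follows from $\Pr(K)\le1$.

Suppose instead that $H(y)>H(0)$. The number $H(0)$ is a weighted average of
$H(y)$ and the $\phi$-weighted mean of $h$ on $(0,y)$, with positive weights. So
there are points $0<x_1<y<x_2$ with $h(x_1)<H(0)<h(x_2)$. For $x\le0$,
log-concavity gives $h(x_1)\ge\min\{h(x),h(x_2)\}$, and hence
$h(x)\le h(x_1)<H(0)$. Therefore
\[
\Pr(K)=\int_{-\infty}^0\phi(x)h(x)\,dx+\tfrac12H(0)\le H(0)=2\Pr(X_i>0,K).
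\]
Multiplying by $\Pr(X_i\ge y,K)\le\Pr(X_i\ge y)\le u/2$ gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:key}]
We write $e^{-tD}$ as a mixture of indicators of convex sets. Let $J$ be a
random subset of $\mathcal I$, independent of $\xi$, that contains each index
independently with probability $1-e^{-t}$. Let
\[
K_J=\{X_j\le0\text{ for all }j\in J\}=\{J\cap\cW=\emptyset\}.
\]
For fixed $J$ this event is a closed convex set in $\xi$. Let $\pi(J)$ be its
probability, and let $\E_J$ denote the average over $J$ alone. For fixed $\xi$
we have $\E_J[\mathbf 1(K_J)]=e^{-tD}$, and therefore $\E_J[\pi(J)]=M(t)$.

For fixed $\xi$, both $\pi(J)$ and $\mathbf 1(K_J)$ are nonincreasing in $J$.
Harris's inequality gives
\[
M(t)\,e^{-tD}\le\E_J[\pi(J)\mathbf 1(K_J)].
\]
Multiply by $\mathbf 1(X_i\ge y)$, average over $\xi$, and apply Lemma
\ref{lem:convex} for each fixed $J$:
\begin{align*}
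M(t)\,\E[\mathbf 1(X_i\ge y)e^{-tD}]
&\le\E_J[\pi(J)\Pr(X_i\ge y,K_J\mid J)]\\
&\le u\,\E_J[\Pr(X_i>0,K_J\mid J)]
=u\,\E[\mathbf 1(X_i>0)e^{-tD}].
\end{align*}
Summing over $i\in\mathcal I$ completes the proof.
\end{proof}

The next lemma is the only place where we use equivariance and the type I error
guarantee. From here on, $\ell$ is either $\ell_{\FDR}$ or $\ell_{\FWER}$.

\begin{alemma}\label{lem:size}
Suppose an equivariant procedure controls $\ell$ at level $q$ under arbitrary
dependence. Let $S$ be a random set of fixed size $n\ge1$ and $w\ge0$ a bounded
random weight, both defined jointly with $\bs P$. If
\[
\E[w\,\#\{i\in S:P_i\le u\}]\le c\,n\,u\qquad\text{for all }0<u\le1,
\]
then $\E[w\,\ell(\bs P,S)]\le c\,q$.
\end{alemma}

\begin{proof}
Taking $u=1$ shows that $\E[w]\le c$, and we may assume $\E[w]>0$. Define a
vector $\bs P'$ as follows. With probability $\E[w]/c$, draw $(\bs P,S)$ from
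its distribution reweighted by $w/\E[w]$, and rearrange the coordinates by a
permutation chosen uniformly from those that map $S$ onto $\{1,\ldots,n\}$.
Otherwise set $\bs P'=(1,\ldots,1)$. For $j\le n$ and $0<u<1$,
\[
\Pr(P_j'\le u)=\frac{\E[w\,\#\{i\in S:P_i\le u\}]}{cn}\le u .
\]
So (\ref{valid}) applies to $\bs P'$ with the fixed null set $\{1,\ldots,n\}$.
By equivariance and $\ell\ge0$,
\[
q\ge\E[\ell(\bs P',\{1,\ldots,n\})]\ge\E[w\,\ell(\bs P,S)]/c.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We construct a set $S_n$ and a weight $w_n$ for each size $n$, bound their costs
by Lemma \ref{lem:size}, and then show that together they account for the loss
on $\cW$.

\textit{The smallest size.} Let $n_0$ be the smallest positive integer with
$\Pr(D\le n_0)\ge1/2$, and let $g(t)=-M'(t)/M(t)\ge0$. Since
$M(1/n_0)\ge e^{-1}/2$,
\begin{equation}
\int_0^{1/n_0}g(t)\,dt=-\log M(1/n_0)\le1+\log2.\label{cost}
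\end{equation}
If $n_0\ge2$, then $\Pr(D\ge n_0)>1/2$ by minimality. In that case let $X^*$ be
the $n_0$th largest of the $X_i$, $i\in\mathcal I$. It is a 1-Lipschitz function
of $\xi$ with $\Pr(X^*>0)>1/2$, so by Borell's inequality
\begin{equation}
\Pr(X^*\le-y)\le u/2.\label{pad}
\end{equation}

\textit{The sets and weights.} Put $x=0.4$ and $\beta=0.28$. For
$0<t\le1/n_0$ let $n(t)=\max\{n_0,\lceil x/t\rceil\}$. For $n_0\le n\le m$ let
\[
T_n=\{t\in(0,1/n_0]:n(t)=n\},\qquad a_n(d)=n\int_{T_n}e^{-td}\,dt .
\]
The sets $T_n$ are disjoint, and $T_{n_0}=[x/n_0,1/n_0]$. Thus
\begin{equation}
a_{n_0}(d)\ge e^{-x}-e^{-1}>0.30>\beta\qquad\text{for }d\le n_0.\label{small}
\end{equation}
Define $(S_n,w_n)$ in three cases.
\begin{itemize}
\item If $D\ge n$, let $S_n$ be a uniformly chosen subset of $\cW$ of size $n$,
and let $w_n=(D/n)\,a_n(D)$.
\item If $n=n_0$ and $1\le D<n_0$, let $S_n$ index the $n_0$ largest $X_i$'s,
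and let $w_n=\beta$. Here $S_n\supset\cW$. This case arises only if $n_0\ge2$.
\item Otherwise let $w_n=0$, and let $S_n$ be any set of size $n$.
\end{itemize}

\textit{The cost.} In the first case, the conditional mean of
$w_n\#\{i\in S_n:P_i\le u\}$ given $\bs Y$ is $a_n(D)D(u)$. In the second case,
an index $i\in S_n\setminus\cW$ has $X^*\le X_i\le0$, so $P_i\le u$ implies
$X^*\le-y$. By (\ref{small}), in this case
\[
w_n\#\{i\in S_n:P_i\le u\}\le a_{n_0}(D)D(u)+\beta n_0\mathbf 1(X^*\le-y).
\]
Lemma \ref{lem:key} gives $\E[a_n(D)D(u)]\le nu\int_{T_n}g(t)\,dt$. Together
with (\ref{pad}), this shows that $(S_n,w_n)$ satisfies the hypothesis of Lemma
\ref{lem:size} with
\[
c_n=\int_{T_n}g(t)\,dt+\frac\beta2\,\mathbf 1(n=n_0).
\]
Summing over $n$ and using (\ref{cost}),
\begin{equation}
\sum_{n=n_0}^m\E[w_n\ell(\bs P,S_n)]\le(1+\log2+\beta/2)\,q.\label{upper}
\end{equation}

\textit{The loss on $\cW$.} We claim that
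\begin{equation}
\sum_{n=n_0}^m\E[w_n\ell(\bs P,S_n)\mid\bs Y]\ge\beta\,\ell(\bs P,\cW).
\label{lower}
\end{equation}
If $D=0$, the right side is zero. If $1\le D<n_0$, the term $n=n_0$ suffices.
Suppose $D\ge n_0$. For $n\le D$, each element of $\cW$ lies in $S_n$ with
conditional probability $n/D$. For both choices of $\ell$ it follows that
$\E[\ell(\bs P,S_n)\mid\bs Y]\ge(n/D)\,\ell(\bs P,\cW)$. It therefore remains to
show that $\sum_{n=n_0}^Da_n(D)\ge\beta$.

Since $D$ is an integer, $n(t)\le D$ if and only if $t\ge x/D$. With
$r=D/n_0\ge1$,
\begin{align*}
\sum_{n=n_0}^Da_n(D)=\int_{x/D}^{1/n_0}n(t)e^{-tD}\,dt
&\ge\int_{x/D}^{x/n_0}\frac xt\,e^{-tD}\,dt+\int_{x/n_0}^{1/n_0}n_0e^{-tD}\,dt\\
&=x\int_x^{xr}\frac{e^{-z}}z\,dz+\frac{e^{-xr}-e^{-r}}r=:\psi(r).
\end{align*}
Differentiation gives $\psi'(r)=r^{-2}e^{-r}\{1+r-e^{(1-x)r}\}$. The expression
in braces is concave and vanishes at $r=0$. On $r>0$ it therefore changes sign
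at most once, from positive to negative. So the infimum of $\psi$ on
$[1,\infty)$ is the smaller of
\[
\psi(1)=e^{-0.4}-e^{-1}=0.302\ldots\quad\text{and}\quad
\psi(\infty)=0.4\int_{0.4}^\infty\frac{e^{-z}}z\,dz=0.2809\ldots .
\]
The last integral is $0.7023\ldots$, from the alternating series
$-\gamma-\log x+x-x^2/4+x^3/18-\cdots$, where $\gamma$ is Euler's constant. Both
values exceed $\beta$, which proves (\ref{lower}).

Combining (\ref{upper}) and (\ref{lower}),
\[
\E[\ell(\bs P,\cW)]\le\left(\frac{1+\log2}{0.28}+\frac12\right)q\le6.55\,q .
\]
Finally, let $S_0$ be the set of true nulls. Then
$\ell(\bs P,\cW\cup S_0)\le\ell(\bs P,\cW)+\ell(\bs P,S_0)$, and the last term
has mean at most $q$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:counter}]
(a) If $\max_ip_i\le q$, reject the hypotheses with the smallest $p$-value, and
otherwise reject nothing. This procedure is equivariant. If there is a true
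null, then any rejection requires its $p$-value to be at most $q$. So the FWER
and FDR are at most $q$ under arbitrary dependence.

Let $Z\sim N(0,1)$, and choose $a$ with $\Pr(|Z|\le a)=1-\epsilon$. Let
$z=\Phi^{-1}(1-q/2)$, $\theta=a+z$, $b=2\theta+a$ and $m\ge1/\Phi(-b)$. Put
$Y_i=\theta+Z_i$, with the $Z_i$'s generated as follows. On an event of
probability $1-\epsilon$, choose an index $j$ uniformly. Draw $Z_j$ from the
distribution of $Z$ given $Z<-b$, and the other $Z_i$'s from the distribution of
$Z$ given $|Z|\le a$. On this event each $Z_i$ has sub-density
\[
\phi(x)\left\{\Big(1-\frac1m\Big)\mathbf 1(|x|\le a)
+\frac{1-\epsilon}{m\Phi(-b)}\mathbf 1(x<-b)\right\}\le\phi(x).
\]
On the complementary event, draw each $Z_i$ from the normalized remainder, so
that $Z_i\sim N(0,1)$. On the first event $Y_j<-\theta-a$, and all other $Y_i$'s
lie in $[z,\theta+a]$. The procedure then rejects only $H_j$, and the reported
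sign is wrong.

(b) Arrange the hypotheses in $B$ blocks of size
$k\ge\max(2,1/q,2/\epsilon)$, with $p$-values $p_{b,1},\ldots,p_{b,k}$ in block
$b$. If every block contains at most one $p$-value above $q/2$, reject all of
the first block that has $p_{b,k-1}<p_{b,k}$, if there is one. Otherwise reject
nothing. If some block contains two true nulls, then a rejection requires one of
these two $p$-values to be at most $q/2$, which has probability at most $q$. If
no block does, then the false discovery proportion is at most $1/k\le q$. So the
FDR is controlled under arbitrary dependence.

Let $Y_{b,j}=j\Delta+Z_b$, where $\Delta=2\Phi^{-1}(1-q/4)$ and the $Z_b$'s are
independent standard normal variables. Each block always has at most one
$p$-value above $q/2$. Moreover $P_{b,k-1}<P_{b,k}$ if and only if
$Z_b<-(k-1/2)\Delta$, and then the first $k-1$ signs in the block are wrong.
Such a block exists with probability tending to one as $B\to\infty$. Hence
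$\liminf_B\SER\ge1-1/k>1-\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:latent}]
Let $A_S=\Sigma_{\cdot S}\Sigma_{SS}^{-1}\Sigma_{S\cdot}$, with $A_\emptyset=0$.
The matrix $\Sigma-A_S$ is the conditional covariance of $\bs Y$ given
$\bs Y_S$. So $0\preceq A_S\preceq\Sigma$, and the rows of $\Sigma-A_S$ indexed
by $S$ vanish.

Define a continuous process $\bs\eta_t$, $0\le t\le1$, with zero set $L_t$, as
follows. Start at $\bs\eta_0=\bs\theta$. While the zero set is $S$, run a
Brownian motion with covariance $\Sigma-A_S$ per unit time, until another
coordinate reaches zero. Coordinates at zero stay there, so $L_t$ is
nondecreasing and changes at most $m$ times. Put
\[
L=L_1,\qquad C=\int_0^1A_{L_t}\,dt\preceq\Sigma .
\]
Given the whole path, draw $\bs Z\sim N(\bs0,C)$ and set
$\bs Y=\bs\eta_1+\bs Z$.

For $v\in\mathbb R^m$, It\^o's formula shows that
\[
\exp\Big\{\mathrm i\,v^\top\bs\eta_t
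+\tfrac12\int_0^tv^\top(\Sigma-A_{L_s})v\,ds\Big\}
\]
is a local martingale. It is bounded, and so it is a martingale. Hence
\[
\E[e^{\mathrm iv^\top\bs Y}]=\E[e^{\mathrm iv^\top\bs\eta_1-v^\top Cv/2}]
=e^{\mathrm iv^\top\bs\theta-v^\top\Sigma v/2},
\]
and $\bs Y\sim N(\bs\theta,\Sigma)$. Since $\bs\eta_1$ vanishes on $L$, we have
$\bs Y_L=\bs Z_L$. This gives (a) with $\Gamma=C_{LL}$.

Because $L_t\subset L$, the range of $C$ is contained in the column space of
$\Sigma_{\cdot L}$. So $\bs Z$ lies in this space almost surely, and
$\bs Z=\Sigma_{\cdot L}\Sigma_{LL}^{-1}\bs Z_L
=\Sigma_{\cdot L}\Sigma_{LL}^{-1}\bs Y_L$. That is,
$\hat{\bs\theta}^L=\bs\eta_1$. For $j\notin L$, coordinate $j$ of the process
has never reached zero, so it still has the sign of $\theta_j$. This is (b).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:closed}]
By Theorem \ref{thm:latent}(a) and (\ref{stable}), the set $L$ is accepted with
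probability at least $1-\alpha$. Suppose $\theta_jY_j\le0$. If $j\in L$ then
$\hat\theta_j^L=0$, and if $j\notin L$ then $\hat\theta_j^L$ has the sign of
$\theta_j$. In both cases $j\in\cU_L$. This proves the simultaneous bound. For
the last statement, take $J$ to be the set of reported signs.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:dd}]
Let $H_j$ be rejected by the closed test, and let $S$ be accepted, so that
$j\notin S$. If $S$ is empty then $Y_j\hat\theta^S_j=Y_j^2>0$. Otherwise let
$\bs h=\bs Y-\hat{\bs\theta}^S$. This is the unique vector with
$\bs h_S=\bs Y_S$ and $(\Omega\bs h)_k=0$ for $k\notin S$.

We claim that $\max_k|h_k|\le\max_{i\in S}|Y_i|$. If the diagonal dominance is
strict, then a positive maximum of $|h_k|$ cannot occur at $k\notin S$, since
this would contradict $(\Omega\bs h)_k=0$. In general, solve the same equations
with $\Omega+\delta I$ in place of $\Omega$, and let $\delta\downarrow0$.

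The set $S\cup\{j\}$ is not accepted, while
$\max_{i\in S}|Y_i|\le c_S\le c_{S\cup\{j\}}$. Hence
$|Y_j|>c_{S\cup\{j\}}\ge|h_j|$, and $Y_j\hat\theta_j^S=Y_j(Y_j-h_j)>0$.
\end{proof}

\end{document}
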